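# Under-fitted Change Plane Models: When Can Parallel Planes Be Estimated One at a Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a scalar threshold variable independent of the regressors, least squares with too few thresholds still finds true thresholds. We study how far this principle extends to the multi-threshold change plane model, where the common direction of the planes is unknown. Suppose first that the regressors are independent of the grouping variables. If the grouping variables are Gaussian, every under-fitted least squares estimator converges to true planes at rate $1/n$. If they are uniform on a convex body in $\mathbb R^d$, the one-plane estimator does so for all bodies and all models exactly when $d\le2$. The planar case rests on a sharp geometric inequality in which triangles give equality. We then include the grouping variables among the regressors, as is common in applications. For every $k_0$ we construct a model with standard Gaussian covariates in which each least squares fit with at most $k_0$ planes converges to a direction orthogonal to the true one. The results concern global minimizers, with the model fixed as $n\to\infty$.

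## 1 Introduction

Subgroup identification in personalized medicine often relies on a risk score built from several patient characteristics. A change plane model learns the score and its cut-off together (Fan, Song and Lu, 2017). Li, Li and Jin (2018) allowed $s$ cut-offs, so that parallel planes divide the population into $s+1$ subgroups. Their first stage counts the planes, given a consistent estimate of the direction. Their second stage estimates the direction, and its theory assumes that the count is correct. Each guarantee therefore requires the other.

For a scalar threshold variable, one can start without the count. A single fitted break converges to one of the true breaks (Chong, 1995; Bai, 1997), and Gonzalo and Pitarakis (2002) built a sequential procedure for threshold regression on this fact. Li, Li and Jin mention that procedure and report no counterpart for an unknown direction. Their AIDS trial analysis suggests some caution. The single-plane fit splits the subjects $489:1650$, which agrees with neither cut of the two-plane fit, $1162:394:583$.

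The theory of one correctly specified plane is by now well developed. It covers smoothed estimators (Seo and Linton, 2007; Mukherjee et al., 2020), least squares with rate $1/n$ (Yu and Fan, 2021; Kang et al., 2022) and Bayesian inference (Ohnishi and Li, 2026). Work on misspecification addresses different questions. Song, Banerjee and Kosorok (2016) treat scalar change points. Baranowski, Chen and Fryzlewicz (2019) point out that one kink fitted to a piecewise linear trend may be misplaced. Li and Duan (1989) show that elliptical covariates protect a regression direction against a wrong link when the criterion is convex in the index, which the change plane criterion is not. Cattaneo, Chandak and Klusowski (2024) bound the prediction error of greedy oblique splitting. We know of no earlier result on whether an under-fitted change plane is a true plane.

We make three contributions.

First, for regressors independent of the grouping variables, we prove that one fitted plane estimates the direction at rate $1/n$, whatever $s\ge1$ may be, under two kinds of design. These are Gaussian laws and uniform laws on planar convex bodies. The second case assumes no symmetry and requires a new inequality.

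Second, we show that the planar result is at the boundary of what is true. It fails for the uniform law on a simplex in every dimension $d\ge3$, and for densities on a triangle that are arbitrarily close to uniform in total variation.

Third, we show that the Gaussian result fails when the grouping variables are also regressors, as they are in the simulations of Li, Li and Jin. No fixed number of fitted planes then protects the direction in all models.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives numerical examples, and Section 5 concludes. The proofs are in the Appendix.

Throughout, $1(\cdot)$ is an indicator, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The standard normal distribution function and density are $\Phi$ and $\phi$, and $e_j$ is the $j$th coordinate vector. A convex body is a compact convex set with nonempty interior.

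## 2 Model and estimation

We observe $n$ independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$, where

$$Y=X^{T}\Big\{\beta+\sum_{j=1}^s\delta_j1(Z^{T}\theta>a_j)\Big\}+\epsilon. \tag{1}$$

Here $s\ge1$, $\|\theta\|=1$, $a_1<\dots<a_s$ and every $\delta_j\ne0$. Put $W=Z^T\theta$. The sets $\{z:z^T\theta=a_j\}$ are the *true planes*.

A *$k$-plane fit* is a function

$$m_\eta(X,Z)=X^T\Big\{\gamma_0+\sum_{l=1}^k\gamma_l1(Z^Tu>b_l)\Big\},\qquad \eta=(\gamma,u,b),$$

with $\|u\|=1$ and $-\infty\le b_1\le\dots\le b_k\le\infty$. Its risk is $R(\eta)=E(Y-m_\eta)^2-E\epsilon^2$. A fit is *optimal* if it minimizes $R$ among all $k$-plane fits. Directions matter only up to sign.

Let $\hat\eta=(\hat\gamma,\hat u,\hat b)$ be a global minimizer of $n^{-1}\sum_i\{Y_i-m_\eta(X_i,Z_i)\}^2$. Let $\hat\eta^*=(\hat\gamma^*,\hat u^*,\hat b^*)$ be a global minimizer of the smoothed criterion of Li, Li and Jin. That criterion replaces each indicator by $\Phi\{(Z^Tu-b_l)/h\}$, where $h\to0$, and may add a SCAD or MC+ penalty with $\lambda_n\to0$.

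**Condition 1.** The error is independent of $(X,Z)$, with mean zero and finite variance. Moreover $E\|X\|^4<\infty$ and $\Sigma=EXX^T$ is positive definite. The vector $Z$ has a bounded density that is positive on an open convex set and zero elsewhere. Every true plane meets this set.

**Condition 2.** Both criteria are minimized with $\gamma$ in a fixed closed ball, large enough to contain the coefficients of an optimal fit.

**Condition 3.** $X$ is independent of $Z$.

**Remark 1.** Condition 3 covers an intercept together with randomized treatment indicators. Under it, define

$$f(w)=\Sigma^{1/2}\Big\{\beta+\sum_j\delta_j1(w>a_j)\Big\}.$$

The risk is then the mean squared error of approximating $f(W)$ by a constant vector, or *level*, on each fitted cell. The levels may be restricted to the convex hull of the values of $f$, so optimal fits exist by compactness. The best fit based on a half-space $H$ of probability $q\in(0,1)$ has risk $E\|f(W)-Ef(W)\|^2-G(H)$, where

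$$G(H)=\frac{\|\operatorname{Cov}\{f(W),1(Z\in H)\}\|^2}{q(1-q)}$$

is the *gain* of $H$. We write $G_\theta(w)$ for the gain of $\{z:z^T\theta\le w\}$.

## 3 Asymptotic properties

### 3.1 Designs under which fitted planes are true planes

**Theorem 1.** *Assume Conditions 1–3 and one of the following:*

*(a) $Z$ is Gaussian with nonsingular covariance, and $1\le k\le s$;*

*(b) $Z$ is uniform on a convex body in $\mathbb R^2$, and $k=1$.*

*Then every optimal fit uses $k$ distinct true planes. With the sign of the estimated direction suitably chosen,*

$$\|\hat u-\theta\|+\max_l\min_j|\hat b_l-a_j|=O_p(1/n).$$

*The same quantity for $(\hat u^*,\hat b^*)$ tends to zero in probability.*

Under these designs, one plane supplies a consistent initial direction without knowledge of $s$.

Part (a) follows by conditioning, because a tilted plane acts as a randomized threshold on $W$. That argument is unavailable in part (b), where $P(Z\in H\mid W=w)$ can rise and fall many times. The next theorem limits this oscillation.

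**Theorem 2.** *Let $Z$ be uniform on a convex body $K\subset\mathbb R^2$, and let $F$ be the distribution function of $W=Z^T\theta$. Let $H$ be a half-plane of probability $q\in(0,1)$ whose normal is not parallel to $\theta$. Write $[w_0,w_1]$ for the range of $z^T\theta$ on the chord $K\cap\partial H$, and put $g(w)=P(Z\in H\mid W=w)$. Then*

$$(w_1-w_0)\int_{w_0}^{w_1}F(w)\{1-F(w)\}\,g'(w)^2\,dw\le q(1-q). \tag{2}$$

*Equality holds when $K$ is an isosceles triangle and both $\theta$ and $\partial H$ are parallel to its base. For every $K$ and every bounded measurable $f$, it follows that*

$$G(H)\le\frac1{w_1-w_0}\int_{w_0}^{w_1}G_\theta(w)\,dw. \tag{3}$$

In words, a line in a wrong direction gains no more than the average line in the true direction that crosses it inside $K$.

**Remark 2.** A true cut leaves two convex bodies in case (b). In case (a) it preserves the independence used in the proof. At the population level, therefore, repeatedly splitting each non-homogeneous cell by its best plane finds all $s$ true planes in exactly $s$ splits, even when the direction is chosen afresh at every split.

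### 3.2 Designs under which they are not

Neither the dimension nor the uniformity in Theorem 1(b) can be dropped.

**Theorem 3.** *Let $Z$ have one of the following laws:*

*(a) the uniform law on $\{z\in\mathbb R^d:z_j>0,\ \sum_jz_j<1\}$, where $d\ge3$;*

*(b) the density proportional to $(1-z_1-z_2)^\kappa$ on that set with $d=2$, for any $\kappa>0$.*

*There is a model (1) with $X=1$ and $s=2$ in which no optimal one-plane fit has direction $\pm\theta$. Under Conditions 1 and 2, $\hat u$ and $\hat u^*$ stay a fixed positive distance from $\pm\theta$ with probability tending to one.*

**Corollary 1.** *Consider all models satisfying Conditions 1–3 in which $Z$ is uniform on a convex body in $\mathbb R^d$. The one-plane least squares estimator approaches the set of true planes in all of them if and only if $d\le2$.*

The last theorem removes Condition 3. In its construction only one coefficient differs between subgroups, and that coefficient increases along the index.

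**Theorem 4.** *Let $d\ge2$, $Z\sim N(0,I_d)$ and $X=(1,Z^T)^T$. For every $k_0\ge1$ there is a nondecreasing step function $\psi$, with finitely many jumps, such that in the model*

$$Y=\psi(Z_1)Z_2+\epsilon \tag{4}$$

*optimal $k$-plane fits exist and all have direction $\pm e_2$, for each $1\le k\le k_0$. Model (4) is of the form (1) with $\theta=e_1$. Hence, under Conditions 1 and 2,*

$$\hat u^T\theta\to0\quad\text{and}\quad \hat u^{*T}\theta\to0\qquad\text{in probability, for each }k\le k_0.$$

The source of the failure is that an interaction $Z_1Z_2$ can be read in two ways, with either variable modifying the effect of the other. A small change in the tails of $\psi$ makes the wrong reading the better approximation for every $k\le k_0$.

## 4 Numerical examples

The values below come from closed-form population formulas. In each example, Lemma 2 of the Appendix shows that the best fit in direction $\theta$ uses true thresholds.

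**Example 1** (Four Gaussian subgroups). In (4), put the thresholds at the 10%, 50% and 90% normal quantiles, and let $\psi$ take the values $-3,-\frac12,\frac12,3$. The plane $z_1=w$ reduces the risk of the linear fit by

$$\frac{[E\{\psi(Z_1)1(Z_1\le w)\}]^2}{\Phi(w)\{1-\Phi(w)\}},$$

which equals $1$ at each true threshold. The plane $z_2=0$ reduces it by

$$\frac2\pi\{EZ_1\psi(Z_1)\}^2=\frac2\pi\big[\phi(0)+5\phi\{\Phi^{-1}(0.9)\}\big]^2\approx1.037.$$

Three thresholds thus suffice to make the one-plane direction inconsistent.

**Example 2** (Independent skewed covariates). Let $Z_1,Z_2$ be independent standard exponential variables, $X=1$ and $Y=1(|Z_1-Z_2|\le\zeta)+\epsilon$. The middle subgroup has probability $\tau=1-e^{-\zeta}$. The gains of a true plane and of the orthogonal plane $z_1+z_2=r$, where $r\ge\zeta$, are respectively

$$\tau^2\frac{1-\tau}{1+\tau}\qquad\text{and}\qquad\tau^2\frac{(1+r-\zeta/\tau)^2}{(1+r)(e^r-1-r)}.$$

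For $\tau=0.1$ and $r=0.35$ these are about $0.818\tau^2$ and $0.942\tau^2$.

**Example 3** (Elliptical covariates). Let $Z$ be uniform on a circle and $X=1$, with three equally likely subgroups having means $0,1,0$. Each true line gains $1/18$. A line cutting off one of the two arcs of the middle subgroup gains $4/45$, which is larger. The inequality persists for rotation-invariant densities on the disc that concentrate near the rim. Elliptical symmetry therefore cannot replace normality in Theorem 1(a).

**Example 4** (One plane too few). Let $s\ge2$, $X=1$ and $W=Z_1$ be uniform on $(0,s+1)$. Let $f$ alternate between $0$ and $1$ at the integers. With probability $1-t$ draw $Z_2$ uniformly from $(f(W),f(W)+1)$, and otherwise draw it uniformly from $(0,2)$. The line $z_2=1$ achieves risk at most $t$. The best fit in direction $\theta$ with fewer than $s$ planes merges two adjacent subgroups, so its risk is at least $1/(2s+2)$. If $0<t<1/(2s+2)$, the estimated direction is inconsistent for every $1\le k<s$.

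## 5 Discussion

The assumption of a correct count in the multi-threshold change plane model can be relaxed under some designs. When the regressors are independent of Gaussian or planar convex uniform grouping variables, a single plane already gives the direction at rate $1/n$. When the grouping variables also enter the regression, a fit with a fixed number of planes can point in an orthogonal direction even for Gaussian data. Our negative results concern global minimizers and do not rule out a local minimizer near a true plane.

Three questions remain open here. We have not decided whether Theorem 1(b) holds for $1<k<s$. The proof of Theorem 3 shows that, on convex bodies in $\mathbb R^d$, the ratio of the best gain to the best true gain can approach $2(d-1)/d$. Theorem 2 shows that this is the largest possible value for $d=2$, but we have no matching upper bound for $d\ge3$. Finally, Theorem 4 does not quantify how many thresholds are needed for a given $k_0$.

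## Appendix: Proofs

### A.1 Two lemmas

**Lemma 1.** *Under Conditions 1 and 2, $\hat\eta$ and $\hat\eta^*$ converge in probability to the compact set of optimal fits in the parameter space.*

*Proof.* The parameter space is compact, and $R$ is continuous on it because $Z$ has a density. The indicators and their smoothed versions, for all $h>0$, are monotone transforms of affine functions and form VC-subgraph classes. The squared losses thus form a Glivenko–Cantelli class with an integrable envelope.

Since $\sup_{u,b}P(|Z^Tu-b|\le t)\to0$ as $t\to0$, smoothing changes the expected loss by $o(1)$, uniformly in $\eta$. The penalties are uniformly $O(\lambda_n^2)$. Both criteria therefore converge uniformly to $R+E\epsilon^2$, which proves the claim. ∎

The next lemma is the scalar principle of Chong (1995) and Bai (1997) in the form we need. Its proof uses the familiar fact that optimal quantizers have no ties.

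**Lemma 2.** *Let $W$ have a density that is positive on an open interval and zero elsewhere. Let $f$ be a vector-valued step function with $s$ jumps in that interval, and let $1\le k\le s$. Every best $L^2$ approximation to $f(W)$ by a step function of $W$ with at most $k$ jumps has exactly $k$ jumps in the interval, all at jumps of $f$. If it jumps from $\mu^-$ to $\mu^+$ at $b$, then*

$$\|f(b+)-\mu^+\|<\|f(b+)-\mu^-\|,\qquad\|f(b-)-\mu^-\|<\|f(b-)-\mu^+\|. \tag{5}$$

*Proof.* The levels of a best approximation are the cell means. If it had fewer than $k$ jumps, $f$ would be nonconstant on some cell, and a suitable split of that cell would lower the error.

Now move $b$ slightly to the right, keeping the levels fixed. The error changes by a positive multiple of $\|f(b+)-\mu^-\|^2-\|f(b+)-\mu^+\|^2$, so this difference is nonnegative. If it were zero, the new approximation would also be best, and its levels would again be cell means. That forces $\mu^-=f(b+)=\mu^+$, a contradiction. Moving $b$ to the left gives the second inequality. Together the two inequalities imply $f(b-)\ne f(b+)$. ∎

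### A.2 Proof of Theorem 2

Choose affine coordinates $(w,y)$, with $w=z^T\theta$, such that $K$ has area one and $H=\{y>0\}$. Write

$$K=\{(w,y):\underline w\le w\le\overline w,\ -\ell_-(w)\le y\le\ell_+(w)\},$$

where $\ell_+$ and $\ell_-$ are concave. The density of $W$ is the concave function $\ell=\ell_++\ell_-$. On $(w_0,w_1)$ both $\ell_\pm$ are positive and $g=\ell_+/\ell$.

If $w_1<\overline w$, the part of $K$ to the right of $w_1$ lies on one side of $y=0$. Replacing $H$ by its complement does not affect (2), so in this case we may assume that it lies below. Then $\ell_+(w_1)=0$. The part of $K$ to the left of $w_0$, if any, also lies on one side.

The graph of $\ell$ lies below its tangents. Comparison with the triangle under a tangent gives

$$2F\ell'\le\ell^2,\qquad-2(1-F)\ell'\le\ell^2 \tag{6}$$

on $(\underline w,\overline w)$, for either one-sided derivative.

*Step 1: an auxiliary variance.* For $x\in(w_0,w_1)$ put

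$$L=w_1-x,\qquad A_+=P(W>x,\,Z\in H),\qquad A_-=P(W>x,\,Z\notin H).$$

Unless shown otherwise, functions are evaluated at $x$. By convexity of $K$, the quantities $N_\pm=A_\pm-L\ell_\pm/2$ are nonnegative.

Consider a random variable taking the values $1,0,g$ with probabilities $N_+$, $N_-$, $F+L\ell/2$. Since $(1-g)\ell_+=g\ell_-$, its mean is $g+M$ and its variance is $V$, where

$$M=(1-g)N_+-gN_-=(1-g)A_+-gA_-,$$

$$V=(1-g)^2N_++g^2N_--M^2.$$

The mean equals $gF+A_+$, which tends to $q$ as $x\downarrow w_0$. The variable lies in $[0,1]$, so

$$V\ge0,\qquad\limsup_{x\downarrow w_0}V\le q(1-q).$$

The function $V/L$ is locally Lipschitz on $(w_0,w_1)$. Hence (2) follows by integration once we show that

$$-(V/L)'\ge F(1-F)g'^2 \tag{7}$$

at each $x$ where $\ell_+$ and $\ell_-$ are differentiable.

*Step 2: a quadratic expression.* We have $M'=-(1-F)g'$ and $N_\pm'=-(\ell_\pm+L\ell_\pm')/2$. Therefore

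$$V'=-\tfrac12(1-g)^2(\ell_++L\ell_+')-\tfrac12g^2(\ell_-+L\ell_-')-2FMg'.$$

Put $D=Lg'$ and $T_\pm=L\ell_\pm+\frac12L^2\ell_\pm'-A_\pm$. Then (7) is equivalent to $Q\ge0$, where

$$Q=-LV'-V-F(1-F)D^2=(1-g)^2T_++g^2T_-+(M+FD)^2-FD^2.$$

From $(1-g)\ell_+'-g\ell_-'=\ell g'$ and $F+A_++A_-=1$ we obtain

$$M=\tfrac12L\ell D-(1-g)T_++gT_-,\qquad1=F+L\ell+\tfrac12L^2\ell'-T_+-T_-.$$

For any real $c$, we have $(M+FD)^2\ge2c(M+FD)-c^2\cdot1$. Substitute the two identities, and write $\bar g=g+c$ and $v=\ell(D-c)$. This gives

$$Q\ge(1-\bar g)^2T_++\bar g^2T_-+cLv-\tfrac12(cL)^2\ell'-Fv^2/\ell^2. \tag{8}$$

*Step 3: convexity to the right of $x$.* We claim that there is $\omega\ge0$, not depending on $c$, such that $t=\omega\bar g$ satisfies

$$(1-\bar g)^2T_++\bar g^2T_-\ge t(v-cL\ell')-\tfrac12t^2\ell'. \tag{9}$$

If $w_1=\overline w$, concavity gives $T_\pm\ge0$, and we take $\omega=0$.

Otherwise put $P_1=1-F(w_1)$, $\ell_1=\ell(w_1)=\ell_-(w_1)>0$ and $\ell_1'=\ell'(w_1-)$. Let $\nu_\pm=-d\ell_\pm'$, which are finite nonnegative measures on $(x,w_1)$. Their total masses add up to $\ell'-\ell_1'$. Taylor's formula gives

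$$\int(w_1-w)\,d\nu_+=\ell_++L\ell_+',\qquad\tfrac12\int(w_1-w)^2\,d\nu_+=T_+,$$

$$\int(w_1-w)\,d\nu_-=\ell_-+L\ell_-'-\ell_1,\qquad\tfrac12\int(w_1-w)^2\,d\nu_-=T_-+P_1.$$

Integrate the inequality $\frac12r^2\ge tr-\frac12t^2$ against $\nu_+$ with $r=(1-\bar g)(w_1-w)$, and against $\nu_-$ with $r=-\bar g(w_1-w)$. Add the results and use

$$(1-\bar g)(\ell_++L\ell_+')-\bar g(\ell_-+L\ell_-')=v-cL\ell'.$$

We find that the left side of (9) minus the right side is at least

$$t\bar g\ell_1+\tfrac12t^2\ell_1'-\bar g^2P_1.$$

With $\omega=2P_1/\ell_1$, this equals $\bar g^2P_1(1+2P_1\ell_1'/\ell_1^2)$, which is nonnegative by (6). This proves (9).

*Step 4: convexity to the left of $x$.* Combining (8) and (9),

$$Q\ge(t+cL)v-\tfrac12(t+cL)^2\ell'-Fv^2/\ell^2.$$

As functions of $c$, the quantity $t+cL$ is affine and strictly increasing, while $2Fv/\ell^2$ is affine and decreasing. Choose $c$ to make them equal. Then, by (6),

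$$Q\ge\frac{Fv^2}{\ell^2}\Big(1-\frac{2F\ell'}{\ell^2}\Big)\ge0.$$

This proves (7), and hence (2).

*Step 5: the bound on the gain.* Center $f$ and put $S(w)=E\{f(W)1(W\le w)\}$. Then $G_\theta=\|S\|^2/\{F(1-F)\}$, and $S$ vanishes at $\underline w$ and $\overline w$. The function $g$ is bounded and locally Lipschitz on $(\underline w,\overline w)$, with $g'=0$ outside $[w_0,w_1]$. Integration by parts gives

$$E\{f(W)1(Z\in H)\}=-\int_{w_0}^{w_1}Sg'\,dw.$$

By the Cauchy–Schwarz inequality, the squared norm of this vector is at most

$$\int_{w_0}^{w_1}G_\theta\,dw\int_{w_0}^{w_1}F(1-F)g'^2\,dw.$$

Together with (2), this gives (3).

*Step 6: equality.* By affine invariance, take $K=\{0\le z_2\le1-|z_1|\}$, $\theta=e_1$ and $H=\{z_2>1-r\}$. Then $q=r^2$, and $g(w)=1-(1-r)/(1-|w|)$ on $[-r,r]$. The left side of (2) equals

$$4r(1-r)^2\int_{1-r}^1\Big(\frac1{2x^2}-\frac14\Big)dx=r^2(1-r^2)=q(1-q).\qquad∎$$

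### A.3 Proof of Theorem 1

*Optimal fits.* By Lemma 2, it suffices to exclude directions $u\ne\pm\theta$.

In case (a), write $Z^Tu=\rho W+V$, where $V$ is a nondegenerate Gaussian variable independent of $W$. We condition on $V$, in the spirit of Li and Duan (1989). The fitted level becomes a step function of $W$ with possible jumps at $(b_l-V)/\rho$, and with no jumps if $\rho=0$. Almost surely none of these points is a true threshold. By Lemma 2, the conditional risk is almost surely larger than the least risk in direction $\theta$. So is its mean.

In case (b), Lemma 2 shows that $G_\theta$ attains its positive maximum only at true thresholds. Its average over any interval is strictly smaller, and (3) excludes every other direction.

There are thus finitely many optimal parameter vectors. Lemma 1 gives the consistency of both estimators.

*The rate.* Fix an optimal $\eta^\circ=(\gamma^\circ,\theta,b^\circ)$; the opposite sign is handled in the same way. For $(u,b)$ near $(\theta,b^\circ)$, put $r(u,b)=\|u-\theta\|+\|b-b^\circ\|$. For small $\varsigma>0$, define

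$$\xi_{u,b}=\inf_{\|\gamma-\gamma^\circ\|\le\varsigma}\big\{(Y-m_{(\gamma,u,b)})^2-(Y-m_{(\gamma,\theta,b^\circ)})^2\big\}.$$

This variable vanishes unless $Z$ changes cell when $(\theta,b^\circ)$ is replaced by $(u,b)$. Its conditional second moment given $Z$ is bounded. Below, $c$ and $C$ are positive constants depending on the model.

Suppose that $Z$ moves to an adjacent cell and that $W$ is within a small fixed distance of the threshold between the two cells. By (5), $E(\xi_{u,b}\mid Z)\ge c$ when $\varsigma$ is small. Such points have probability at least $c\,r(u,b)$, because the density is bounded below on a ball centered on each true plane. Any other change of cell requires $\|Z\|\ge c/r(u,b)$, which has probability $o\{r(u,b)\}$ under both designs. Hence $E\xi_{u,b}\ge c\,r(u,b)$ near $(\theta,b^\circ)$.

The functions $\xi_{u,b}$ with $r(u,b)\le r$ vanish outside $\{\min_l|W-b_l^\circ|\le r(1+\|Z\|)\}$, a set of probability at most $Cr$. Each is a finite sum of fixed functions multiplied by indicators from VC classes. The maximal inequality for such classes bounds the expected supremum of the centered sum by $C\sqrt n$ times the $L^2$ norm of an envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Thus

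$$E\sup_{r(u,b)\le r}\Big|\sum_{i=1}^n(\xi_{u,b,i}-E\xi_{u,b})\Big|\le C\sqrt{nr}.$$

When $\hat\eta$ lies in a small neighborhood of $\eta^\circ$, its minimizing property gives $\sum_i\xi_{\hat u,\hat b,i}\le0$. By Markov's inequality, the probability that this happens with $2^{j-1}<n\,r(\hat u,\hat b)\le2^j$ is at most $C2^{-j/2}$. Summing over large $j$ and over the finitely many $\eta^\circ$ proves the rate. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Put $m=d$ in case (a) and $m=\kappa+2$ in case (b), so that $m>2$. In both cases $(Z_1-Z_2,\,Z_1+Z_2)$ has density

$$\tfrac12m(m-1)(1-v)^{m-2}\qquad\text{on }\{(w,v):|w|<v<1\}.$$

Let $Y=1(-\zeta<Z_1-Z_2\le\zeta)+\epsilon$. The middle subgroup has probability $\tau=1-(1-\zeta)^m$. By Lemma 2, the largest gain in the true direction is $\tau^2(1-\tau)/(1+\tau)$.

For $\zeta<r<1$, the half-space $H_r=\{z_1+z_2>r\}$ has probability $q=(1-r)^{m-1}\{1+(m-1)r\}$. Its intersection with the middle subgroup has probability $m\zeta(1-r)^{m-1}$. Hence

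$$\frac{G(H_r)}{\tau^2}=\frac{(1-r)^{2m-2}\{1+(m-1)r-m\zeta/\tau\}^2}{q(1-q)}.$$

Let $\zeta\to0$, so that $m\zeta/\tau\to1$. Then let $r\to0$, so that $1-q\sim m(m-1)r^2/2$. The ratio tends to $2(m-1)/m>1$. For suitable fixed $r$ and $\zeta$, the half-space $H_r$ therefore has a larger gain than every plane in the true direction. Lemma 1 completes the proof of Theorem 3.

Corollary 1 follows from Theorem 3(a) for $d\ge3$, from Theorem 1(b) for $d=2$, and from Lemmas 1 and 2 for $d=1$. ∎

### A.5 Proof of Theorem 4

First let $d=2$ and write $Z=(W,U)$. For a unit vector $u=(\rho,\bar\rho)$, put

$$A=\rho W+\bar\rho U,\qquad B=-\bar\rho W+\rho U.$$

These are independent standard normal variables. The fits with planes $(u,b)$ form the linear space of functions that are affine in $(A,B)$ on each cell of $A$. Let $P_{u,b}$ be the $L^2$ projection onto this space.

Let $Q_b(A)$ be the conditional mean of $A$ given its cell. Put $\Delta(b)=E\{A-Q_b(A)\}^2$, and let $\Delta_k$ be its minimum over $k$ thresholds. The function $\Delta$ is continuous on the compact set of ordered extended thresholds, and $\Delta_k\le1-2/\pi<3/8$. Splitting a cell strictly lowers $\Delta$. Its minimizers therefore form a compact set $\mathcal B_k$ of vectors with finite, distinct entries. Fix $T$ such that $\sup_w|Q_b(w)|\le T/2$ for all $b\in\mathcal B_k$ and all $k\le k_0$.

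*Step 1: the pure interaction.* We have

$$WU=\rho\bar\rho(A^2-1)+(\rho^2-\bar\rho^2)AB-\rho\bar\rho(B^2-1).$$

Every fit is affine in $B$ given $A$, with a slope that is constant on each cell. Keeping only the residual components along $B$ and $B^2-1$ gives

$$\|(I-P_{u,b})WU\|_2^2\ge(1-4\rho^2\bar\rho^2)\Delta(b)+2\rho^2\bar\rho^2\ge\Delta_k+\tfrac12\rho^2\bar\rho^2. \tag{10}$$

Also $P_{e_1,b}(WU)=Q_b(W)U$ and $P_{e_2,b}(WU)=WQ_b(U)$. For $b\in\mathcal B_k$, both fits have risk $\Delta_k$. The two coordinate directions are thus tied.

*Step 2: breaking the tie.* Put $\chi(w)=\operatorname{sgn}(w)(|w|-T)_+$ and $\psi_t(w)=w+t\chi(w)$. For a function $\psi$, write

$$R_\psi(u,b)=\|(I-P_{u,b})\{\psi(W)U\}\|_2^2.$$

We claim that, for all small $t>0$ and all $k\le k_0$, the function $\psi=\psi_t$ satisfies

$$\inf_{|\rho|\ge1/2,\ b}R_\psi(u,b)>\inf_bR_\psi(e_2,b). \tag{11}$$

Uniformly in $(u,b)$,

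$$R_{\psi_t}(u,b)=\|(I-P_{u,b})WU\|_2^2+2t\,E\big[\chi(W)U\,(I-P_{u,b})(WU)\big]+O(t^2). \tag{12}$$

For $u=e_2$ and $b\in\mathcal B_k$, this equals $\Delta_k+2t\Delta_kE\{W\chi(W)\}+O(t^2)$.

Suppose that (11) fails for some $k$ along a sequence $t_j\downarrow0$. Then there are $(u_j,b^{(j)})$ with $|\rho_j|\ge1/2$ and

$$R_{\psi_{t_j}}(u_j,b^{(j)})\le\Delta_k+2t_j\Delta_kE\{W\chi(W)\}+O(t_j^2).$$

By (10) and (12), after changing signs and passing to a subsequence, $u_j\to e_1$ and $b^{(j)}\to b\in\mathcal B_k$. The limiting cells have positive probability, so the limiting Gram matrix is nonsingular. Hence $P_{u_j,b^{(j)}}(WU)\to Q_b(W)U$ in $L^2$.

The first term of (12) is at least $\Delta_k$. Subtracting $\Delta_k$, dividing by $2t_j$ and taking limits gives

$$E\big[\chi(W)\{W-Q_b(W)-\Delta_kW\}\big]\le0.$$

But the integrand is zero for $|W|\le T$ and strictly positive for $|W|>T$, because $|Q_b|\le T/2$ and $\Delta_k<1/2$. This contradiction proves (11).

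*Step 3: the remaining directions.* Suppose that $\psi$ is odd almost everywhere. Write $\psi(w)=c_1w+\tilde\psi(w)$ with $E\{W\tilde\psi(W)\}=0$, and suppose that

$$\|\tilde\psi(W)\|_2<3c_1/64. \tag{13}$$

We show that every direction with $0<|\rho|\le1/2$ is strictly worse than $e_2$.

Let $\varphi_m$ be the orthonormal Hermite polynomials. By the addition formula, the terms of Hermite degree at most one in $B$ in $\varphi_{m+1}(\rho A-\bar\rho B)$ are

$$\rho^{m+1}\varphi_{m+1}(A)-\sqrt{m+1}\,\rho^m\bar\rho\,\varphi_m(A)B.$$

Put $(\rho,\bar\rho)=(\cos\alpha,\sin\alpha)$ and differentiate in $\alpha$ with $(A,B)$ fixed, noting that $\partial W/\partial\alpha=-U$. It follows that the projection of $\varphi_m(W)U$ onto the functions affine in $B$ given $A$ is

$$\sqrt{m+1}\,\rho^m\bar\rho\,\varphi_{m+1}(A)+\rho^{m-1}(\rho^2-m\bar\rho^2)\varphi_m(A)B.$$

These projections are orthogonal for different $m$. For $m\ge3$ and $|\rho|\le1/2$, each has norm at most

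$$\rho^2\,2^{3-m}\big(\tfrac12\sqrt{m+1}+m\big)\le4\rho^2.$$

The expansion of $\tilde\psi$ involves only $m\ge3$, and every fit is affine in $B$ given $A$. Therefore

$$\|P_{u,b}\{\tilde\psi(W)U\}\|_2\le4\rho^2\|\tilde\psi(W)\|_2.$$

Since $\|WU\|_2=1$ and $\bar\rho^2\ge3/4$, inequality (10) gives $\|P_{u,b}(WU)\|_2\le\sqrt{1-\Delta_k}-3\rho^2/16$. Consequently,

$$\|P_{u,b}\{\psi(W)U\}\|_2\le c_1\sqrt{1-\Delta_k}-\rho^2\big\{3c_1/16-4\|\tilde\psi(W)\|_2\big\}.$$

At $\rho=0$ the left side equals $c_1\sqrt{1-\Delta(b)}$. By (13), its maximum over $|\rho|\le1/2$ is attained exactly when $\rho=0$ and $b\in\mathcal B_k$.

*Step 4: a step function.* Fix $t>0$ so small that $\psi_t$ satisfies (13), and satisfies (11) for all $k\le k_0$. Both inequalities are strict, and $R_\psi(u,b)^{1/2}$ is 1-Lipschitz in $\psi(W)\in L^2$, uniformly in $(u,b)$. They therefore hold for every $\psi$ close enough to $\psi_t$ in $L^2$.

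Take $\psi$ to be the conditional mean of $\psi_t$ on a sufficiently fine finite partition of $\mathbb R$ into intervals, symmetric about zero. It is a nondecreasing step function and is odd almost everywhere. By Steps 2 and 3, the optimal fits are exactly the projections with $u=\pm e_2$ and $b\in\mathcal B_k$.

*Step 5: higher dimensions.* For $d>2$, use the same $\psi$ and condition on $(Z_3,\dots,Z_d)$. Any fit becomes a $k$-plane fit in $(W,U)$. The least risk is thus unchanged, and a fit is optimal only if its conditional version is almost surely optimal.

If $(u_1,u_2)=0$, the conditional fit is affine and is not optimal. If both $(u_1,u_2)$ and $(u_3,\dots,u_d)$ are nonzero, the conditional thresholds are shifted by a nondegenerate Gaussian variable, so they cannot lie almost surely in the bounded set $\mathcal B_k$. Hence $u=\pm e_2$. Lemma 1 gives the convergence of both estimators. ∎

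## References

Bai, J. (1997). Estimating multiple breaks one at a time. *Econometric Theory* 13, 315–352.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society B* 81, 649–672.

Cattaneo, M. D., Chandak, R. and Klusowski, J. M. (2024). Convergence rates of oblique regression trees for flexible function libraries. *Annals of Statistics* 52, 466–490.

Chong, T. T.-L. (1995). Partial parameter consistency in a misspecified structural change model. *Economics Letters* 49, 351–357.

Fan, A., Song, R. and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. *Journal of the American Statistical Association* 112, 769–778.

Gonzalo, J. and Pitarakis, J.-Y. (2002). Estimation and model selection based inference in single and multiple threshold models. *Journal of Econometrics* 110, 319–352.

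Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

Li, J., Li, Y. and Jin, B. (2018). Multi-threshold change plane model: estimation theory and applications in subgroup identification. arXiv:1808.00647.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics* 17, 1009–1052.

Mukherjee, D., Banerjee, M., Mukherjee, D. and Ritov, Y. (2020). Asymptotic normality of a linear threshold estimator in fixed dimension with near-optimal rate. arXiv:2001.06955.

Ohnishi, Y. and Li, F. (2026). Bayesian change-plane regression. arXiv:2604.23851.

Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. *Journal of Econometrics* 141, 704–735.

Song, R., Banerjee, M. and Kosorok, M. R. (2016). Asymptotics for change-point models under varying degrees of mis-specification. *Annals of Statistics* 44, 153–182.

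van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yu, P. and Fan, X. (2021). Threshold regression with a threshold boundary. *Journal of Business & Economic Statistics* 39, 953–971.
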